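# Optimal Exploration Can Be Beaten Everywhere, by a Factor of Four and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure exploration linear bandit with a known parameter set $\Theta$, the best fixed allocation for a parameter $\theta$ has error exponent $\tau^*(\theta)$. This is the usual benchmark for optimal exploration, but it limits the error probability only under non-adaptive sampling. We determine how far one adaptive algorithm, which is not told $\theta$, can exceed it at all parameters at once. For all finite arm sets and every $\Theta$, no algorithm achieves $C\tau^*(\theta)$ everywhere with $C>4$. Conversely, for every $\eta>0$ we construct a compact $\Theta$ and an algorithm whose error probability is at most $K\exp(-(4-\eta)T\tau^*(\theta))$ for every budget $T$ and every $\theta$ with a unique best arm, where $K$ depends only on $\eta$. A uniform gain is impossible for convex $\Theta$, but we show that it already occurs for a finite union of polytopes.

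## 1 Introduction

In a pure exploration linear bandit, a learner measures arms $x\in\mathcal X$ and observes $x^\top\theta$ in Gaussian noise. After $T$ measurements it must name the arm $z\in\mathcal Z$ that maximizes $z^\top\theta$. The parameter $\theta$ is unknown but lies in a known set $\Theta$. One number, $\tau^*(\theta)$, serves as the benchmark. It is the best error exponent of a fixed allocation chosen with knowledge of $\theta$. Also, any algorithm that stops with confidence $1-\delta$ needs $\log(1/(2.4\delta))/\tau^*(\theta)$ samples in expectation [2, 3].

Li, Jamieson and Jain [1] give a sampling-based algorithm whose posterior probability of error decays with exponent $\tau^*(\theta)$. They allow any compact $\Theta$ with nonempty interior, convex or not. Adaptive sampling cannot produce a larger posterior exponent [4, 5], so a better exponent could only concern the actual probability of error. For that probability, [1] proves a lower bound for fixed allocations and points out that it does not cover adaptive algorithms.

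At a single $\theta$, an adaptive algorithm can do far better than $\tau^*(\theta)$ by favoring that parameter at the expense of others. The meaningful comparison is therefore uniform over $\Theta$. Degenne [6] asked whether an algorithm can beat the best fixed allocation everywhere by a factor bounded away from one. He showed that it cannot in most problems where all mean vectors are possible. The parameter sets allowed in [1] lead to the following question: *by what factor can a single algorithm exceed $\tau^*(\theta)$ at every $\theta\in\Theta$?*

We show that the best possible factor is four. Theorem 1 extends the fixed-allocation lower bound to all adaptive algorithms and all $\Theta$, at the cost of a factor four in the exponent. Theorem 2 shows that this factor cannot be reduced, even when $\mathcal X=\mathcal Z$ is the standard basis. On that instance, one algorithm reaches error $\delta$ at every parameter with about a quarter of the samples required by the fixed-confidence lower bound, as $\delta\to0$. The extremal $\Theta$ has infinitely many components. Theorem 3 shows that finitely many convex pieces suffice for a uniform gain larger than one.

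### 1.1 Problem Setting and Notation

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite and let $\Theta\subset\mathbb R^d$. Pulling $x_t\in\mathcal X$ returns $x_t^\top\theta+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$. Let $\Theta_0$ be the set of $\theta\in\Theta$ that have a unique best arm $z(\theta)$, and put
$$\operatorname{Alt}(\theta)=\{\theta'\in\Theta_0: z(\theta')\ne z(\theta)\}.$$

**Assumption 1.** $\mathcal X$ spans $\mathbb R^d$, and $z(\cdot)$ is not constant on $\Theta_0$.

**Goal.** An algorithm specifies, for each budget $T$, an adaptive and possibly randomized sampling rule and a recommendation $\hat z_T$. For $\theta\in\Theta_0$, its error exponent and the benchmark are
$$r(\theta)=\liminf_{T\to\infty}-\frac1T\log \mathbb P_\theta(\hat z_T\ne z(\theta)),\qquad 
\tau^*(\theta)=\max_{\lambda\in\triangle_{\mathcal X}}\ \inf_{\theta'\in \operatorname{Alt}(\theta)}\tfrac12\|\theta'-\theta\|^2_{A(\lambda)}.$$
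Assumption 1 gives $0<\tau^*(\theta)<\infty$. We study the *uniform gain*
$$\Gamma(\mathcal X,\mathcal Z,\Theta)=\sup_{\text{algorithms}}\ \inf_{\theta\in\Theta_0}\frac{r(\theta)}{\tau^*(\theta)}.$$
The definition of $\tau^*$ in [1] also counts ties as alternatives. The two definitions agree when every tie is a limit of alternatives, as in both of our examples.

**Notation.** We write $\triangle_{\mathcal X}$ for the probability simplex on $\mathcal X$, $A(\lambda)=\sum_x\lambda_xxx^\top$, $\|v\|_A^2=v^\top Av$ and $[G]=\{1,\dots,G\}$.

## 2 Motivating Our Approach

Consider testing the mean vector $0$ against the $G$ alternatives $\sqrt G e_1,\dots,\sqrt G e_G$. A fixed allocation must cover every coordinate, so $\tau^*(0)=1/2$. An adaptive learner can find the most suspicious coordinate and then measure it again, which gives an exponent of order $G$ at $0$. It pays at the alternatives, where its exponent is only of constant order. That payment would be acceptable if the alternatives were themselves much harder than $0$. To gain everywhere, each parameter must pass its cost to harder ones, and this must continue forever.

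This suggests both the construction and its limit. Suppose that $r\ge C\tau^*$ everywhere, and measure distances so that $\tau^*(\theta_0)=s^2/2$. Then $\theta_0$ has an alternative at distance about $s$ that is $C$ times harder. That alternative has its own at distance about $s/\sqrt C$, and so on. The sequence converges within distance $s/(1-C^{-1/2})$ of $\theta_0$. But an exponent of $Cs^2/2$ at $\theta_0$ requires its alternatives to lie at distance at least $\sqrt C s$. Hence $\sqrt C\le 1/(1-C^{-1/2})$, which means $C\le4$.

This argument is only a heuristic, because distances depend on the allocation, and the allocation used far along the sequence can depend on all earlier steps. Appendix B chooses the steps at random and removes that dependence with Lévy's zero-one law.

**Theorem 1.** *Fix $(\mathcal X,\mathcal Z,\Theta)$ satisfying Assumption 1, any algorithm, and any $C>4$. The set $\mathcal S=\{\theta\in\Theta_0: r(\theta)<C\tau^*(\theta)\}$ is nonempty, so $\Gamma\le4$. Moreover, for every $\theta_0\in\Theta_0$ and every $\lambda\in\triangle_{\mathcal X}$,*
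$$\inf_{\theta\in\mathcal S}\tfrac12\|\theta-\theta_0\|_{A(\lambda)}^2\le4\tau^*(\theta_0).$$

In two familiar cases there is no uniform gain. Part (b) below is essentially the bound of [6].

**Proposition 1.** *We have $\Gamma\le1$ if (a) $\inf_{\Theta_0}\tau^*>0$, or (b) $\Theta$ is convex with nonempty interior.*

For equality in the heuristic, the steps must halve in length and line up under whichever allocation the learner uses. Yet each step must be unpredictable enough that no fixed allocation can concentrate on it. The next section obtains both properties from Cantor sets and a Hadamard code.

## 3 Best Arm Identification Through Search and Verification

Fix an integer $L\ge7$ and set
$$\epsilon=2^{-L},\qquad B=4L^2/\epsilon,\qquad m=25/\epsilon^2 .$$
Let $G$ be the smallest power of two with $G\ge36Bm/\epsilon$. Let $H_1,\dots,H_G\in\{\pm1\}^G$ be the rows of a Hadamard matrix.

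**The tree.** A *node* is a finite word $u$ over $[G]$. It has depth $|u|$, scale $s_u=2^{-|u|}$ and children $uh$ for $h\in[G]$. We say that $v$ *extends* $u$ if $u$ is a prefix of $v$, possibly equal to it. The *type* of $u$ is
$$g(u)=(|u|\bmod 2,\ \text{last letter of }u),\qquad g(\varnothing)=(0,1).$$

**The arms.** For each of the $2G$ types $g$ there are $G$ *search arms* $(g,1),\dots,(g,G)$ and one *check arm* $(g,0)$. There are also two *decision arms* $z_0,z_1$. We identify these $d=2G^2+2G+2$ arms with the standard basis and take $\mathcal X=\mathcal Z$. Each node $u$ has a mean vector $\mu_u$, defined as follows.

**Means of the search arms.** For a parity $\sigma\in\{0,1\}$ define the Cantor set
$$\mathcal C_\sigma=\Big\{3\sum_{j\ge0,\ j\equiv\sigma\ (\mathrm{mod}\ 2)}\omega_j2^{-j}\ :\ \omega_j\in\{\pm1\}\Big\}.$$
For $k\equiv\sigma$, a *level-$k$ interval* is $[c-4\cdot2^{-k},\,c+4\cdot2^{-k}]$, where $c$ is a partial sum over $j<k$. These intervals are disjoint, cover $\mathcal C_\sigma$ and have their endpoints in $\mathcal C_\sigma$. Deleting the open middle half of one leaves two level-$(k+2)$ intervals. In particular, the center $c$ has two nearest points in $\mathcal C_\sigma$, both at distance $2\cdot2^{-k}$.

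Let $x=(g,i)$ be a search arm whose type has parity $\sigma$. Set $\mu_\varnothing(x)=4\sigma$. To define $\mu_{uh}(x)$, let $e$ be the point of $\mathcal C_\sigma$ nearest to $\mu_u(x)$. If there are two, take the larger when $H_h(i)=1$ and the smaller otherwise. Then put
$$\mu_{uh}(x)=\begin{cases}(\mu_u(x)+e)/2,& g\ne g(uh),\\ \text{the center of the level-}(|u|+1)\text{ interval containing }e,& g=g(uh).\end{cases}$$

**Means of the other arms.** With $R=2\sqrt G+6$, put
$$\mu_\varnothing(g,0)=0,\qquad \mu_{uh}(g,0)=\mu_u(g,0)+\sqrt G\,s_u\mathbf 1\{g=g(uh)\},$$
$$\mu_u(z_0)=R+(-1)^{|u|}s_u/2,\qquad \mu_u(z_1)=R .$$

**The parameter set.** Let $Q_u=\{\theta:\|\theta-\mu_u\|_\infty\le\epsilon s_u\}$, and let $\Theta$ be the closure of $\bigcup_uQ_u$. The search means lie in $[-4,4]$ and the check means in $[0,\frac43\sqrt G]$. So the best arm on $Q_u$ is $z_0$ for even $|u|$ and $z_1$ for odd $|u|$. Every other point of $\Theta$ is a limit of cubes of growing depth, and $z_0,z_1$ tie there. Thus $\Theta_0=\bigcup_uQ_u$. The set $\Theta$ is compact and is the closure of its interior, so it satisfies the assumptions of [1].

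The analysis uses the following four properties.

**Lemma 1.** *The means satisfy:*

*(a) $\frac1G\sum_{h}(\mu_{uh}(x)-\mu_u(x))^2\le(1+15/G)s_u^2$ for every node $u$ and arm $x$.*

*(b) $|\mu_u(x)-\mu_v(x)|\ge2|s_u-s_v|$ for all nodes $u,v$ and every search arm $x$.*

*(c) If $v$ extends $ah$ and $x=(g(a),i)$ with $i\in[G]$, then $s_a\le H_h(i)(\mu_v(x)-\mu_a(x))\le4s_a$.*

*(d) If $v$ extends $ah$, and $w$ extends $a$ but not $ah$, then $\mu_v(x)-\mu_w(x)\ge\frac23\sqrt G\,s_a$ for $x=(g(ah),0)$.*

**Blocks and alive nodes.** Let $n_0=2GBm/\epsilon$, and let $n$ be the largest multiple of $n_0$ with $(1+2\epsilon)n\le T$. A *block of weight $w$* consists of $nw$ pulls of one arm. If the blocks taken so far have arms $x_j$, weights $w_j$ and sample means $y_j$, define
$$D(\theta)^2=\sum_jw_j\,(y_j-\theta(x_j))^2 .$$
A node $u$ is *alive* while $D(\mu_u)\le\kappa s_u$, where $\kappa=2-6\epsilon$. Since $D$ only increases, dead nodes stay dead.

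> **Algorithm 1: Search and Verify**
>
> 1. Take a block of weight $\epsilon/(2G)$ on every check arm.
> 2. Repeat for $B$ rounds:
>    - **Locate.** If the set of alive nodes is finite and nonempty, let $\ell$ be its largest depth, let $W$ be the set of alive nodes of depth at least $\ell-2L$, and let $a$ be the longest common prefix of $W$. Otherwise let $a=\varnothing$.
>    - **Search.** For each $i\in[G]$, take a block of weight $1/(BG)$ on $(g(a),i)$, with sample mean $y(i)$.
>    - **Shortlist** the $m$ letters $h$ with the largest values of $\sum_iH_h(i)\,(y(i)-\mu_a(g(a),i))$.
>    - **Verify.** For each shortlisted $h$, take a block of weight $\epsilon/(Bm)$ on $(g(ah),0)$.
> 3. Recommend the best arm of an alive node, or $z_0$ if there is none.

The total weight is $1+2\epsilon$, so the budget is respected. The central fact about the algorithm is deterministic.

**Lemma 2.** *For every realization of the rewards, at most one node is alive at the end of Algorithm 1.*

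### 3.1 Theoretical Guarantees

**Theorem 2.** *For every $\eta\in(0,1)$ there are a dimension $d=O(\eta^{-8}\log^4(2/\eta))$, a compact set $\Theta\subset\mathbb R^d$ equal to the closure of its interior, an algorithm, and a constant $K=K(\eta)$ with the following property. With $\mathcal X=\mathcal Z$ the standard basis, for every $T\ge1$ and every $\theta\in\Theta_0$,*
$$\mathbb P_\theta(\hat z_T\ne z(\theta))\le K\exp\big(-(4-\eta)\,T\,\tau^*(\theta)\big).$$
*Together with Theorem 1, this gives $\sup_{\mathcal X,\mathcal Z,\Theta}\Gamma=4$.*

*Proof sketch.* The children of $u$ are alternatives, so Lemma 1(a) bounds $\tau^*$ on $Q_u$ by about $s_u^2/2$. By Lemma 2, an error on $Q_u$ requires $u$ to die. This has probability about $\exp(-T(2s_u)^2/2)$.

For Lemma 2, suppose that two nodes survive and let $v$ be the deeper one. While a much deeper node is alive, property (b) makes $D(\mu_v)^2$ accumulate at an average rate of about $4s_v^2$. Afterwards, property (c) gives the same rate in each round whose shortlist misses the branch of $v$. By (d), a round whose shortlist contains that branch moves the common prefix down the tree, and this can happen only $O(L^2)$ times. So $v$ dies. The full proof is in Appendix C. ∎

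**Remark: Stopping times.** The budget $\log(K/\delta)/((4-\eta)\tau^*(\theta))$ gives error at most $\delta$ at every $\theta\in\Theta_0$. This does not contradict the fixed-confidence lower bound, because the learner cannot certify that its budget was large enough.

**Remark: The posterior exponent.** The gain costs almost nothing under the criterion of [1]. Let $\pi_T$ be the posterior under the uniform prior on $\Theta$. Appendix C.4 shows that Algorithm 1 also satisfies, almost surely,
$$\liminf_{T\to\infty}-\tfrac1T\log\pi_T(\operatorname{Alt}(\theta))\ge(1-\eta)\tau^*(\theta).$$

## 4 Related Work

**Fixed budgets and fixed allocations.** The closest work is Degenne [6], which responds to an open problem of Qin [7]. His maximal difficulty ratio, minimized over algorithms, is our $1/\Gamma$. He proves that it is at least one for most tasks, under the standing assumption that the model contains all mean vectors. Our results show that this conclusion fails without that assumption, and that its sharp replacement for Gaussian noise is $1/4$. He also discusses an example of Ouhamma et al. [8] in which adaptivity beats all fixed allocations. That example has a different objective and infinite divergences.

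For unstructured best arm identification, the benchmark cannot even be matched. Goldberger [9], building on [6, 10], shows that with $k\ge3$ arms every algorithm has an instance where it attains at most a fraction $(1+\frac18\log k)^{-1}$ of it. Imbens, Qin and Wager [11] beat *uniform* allocation on every instance, whereas our comparator is retuned for each $\theta$. Komiyama, Tsuchiya and Honda [12] characterize minimax exponents for a general difficulty function through a batched game. Balagopalan et al. [13] show that a fixed budget is no harder than fixed confidence up to logarithmic factors. We determine how much easier it can be at all parameters simultaneously.

**Techniques.** Lemma 3 below is the standard change of measure [14], in the form used in [6]. Lemma 4 is the mixed strategy over alternatives that underlies the algorithm of [1]. Our lower bound iterates that strategy as a Markov chain. Searching and then confirming is a classical idea in feedback communication [15] and has been used in structured bandits [16]. The shortlist uses the usual Parseval bound for list decoding the Hadamard code. The algorithm in the next section uses repeated sequential tests in the manner of Page [17].

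## 5 An Example With Finitely Many Convex Pieces

**Theorem 3.** *There is a problem with $\Gamma>1$ in which $\Theta$ is a finite union of full-dimensional convex polytopes with a common vertex.*

The example replaces the infinite tree by a cycle that shrinks toward the origin. Its notation is separate from Section 3. Let $M$ be a large integer and put
$$G=M^2,\qquad P=16M,\qquad\rho=1-\tfrac1{2M},\qquad\zeta=M^{-3},\qquad\alpha=\tfrac1{100}.$$

**The instance.** The set $\mathcal X$ is a standard basis consisting of two *clock arms* and $P$ groups of $G$ arms $(j,i)$, where $j\in\mathbb Z_P$ and $i\in[G]$. The set $\mathcal Z$ consists of the vectors $z_k=(\cos\frac{2\pi k}P,\sin\frac{2\pi k}P)$, $k\in\mathbb Z_P$, in the clock plane.

Let $\phi$ equal $1$ on $[0,P/2]$, equal $-1$ on $[3P/4,P]$, and be linear in between. For $k\in\mathbb Z_P$ and $h\in[G]^{\mathbb Z_P}$, define a vector $\nu_{k,h}$ whose clock part is $z_k$. Give group $j$ the *age* $a=(k-j)\bmod P\in\{0,\dots,P-1\}$, and put
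$$\nu_{k,h}(j,i)=\begin{cases}-\rho,&a=P-1,\\ \phi(a),&a<P-1,\ i=h_j,\\-1,&a<P-1,\ i\ne h_j.\end{cases}$$
Finally, let
$$\Theta=\bigcup_{k,h}\{s(\nu_{k,h}+\xi):0\le s\le1,\ \|\xi\|_\infty\le\zeta\}.$$
Each piece is the convex hull of a cube and the origin. For $s>0$ and large $M$, its best arm is $z_k$.

**The algorithm.** Pull each clock arm $\lceil16T/(\alpha^2G)\rceil$ times and let $\hat c\in\mathbb R^2$ be the sample mean. Let $z_{\hat k}$ be the arm closest in angle to $\hat c$. Set $U=2\|\hat c\|_2T/G$ and $b=\sqrt T$.

Start in group $\hat k-\lfloor\alpha P/2\rfloor$ and visit its arms cyclically. A *visit* pulls one arm until the sum of the rewards in that visit leaves $(-b,U)$. Whenever a visit exits at the top, move to the next group. If the budget ends in group $j$, recommend $z_{j-1}$.

Appendix D proves that $r(\theta)\ge(1+\frac1{2M})\tau^*(\theta)$ on all of $\Theta_0$ once $M$ exceeds an absolute constant.

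## 6 Conclusion

For arbitrary parameter sets, the best fixed allocation bounds the uniform performance of adaptive algorithms up to a factor of four, and this factor is sharp. The examples are built to establish that limit. The extremal set is artificial, Algorithm 1 is not designed to be computationally efficient, and the gain we prove for polytopes is very small. The best constant for finite unions of convex sets remains open. Our results place it in $(1,4]$.

## Appendix A: Preliminaries

This appendix records two standard lemmas. Appendix B proves the lower bounds, Appendix C analyzes Algorithm 1, and Appendix D treats the polyhedral example.

**Lemma 3.** *Fix an algorithm and $\theta\in\Theta_0$ with $r(\theta)>0$. There is $\lambda(\theta)\in\triangle_{\mathcal X}$ such that*
$$r(\theta')\le\tfrac12\|\theta'-\theta\|^2_{A(\lambda(\theta))}\quad\text{for all }\theta'\in\operatorname{Alt}(\theta).$$

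*Proof.* Let $\lambda_T$ be the expected sampling proportions under $\theta$, and let $\lambda(\theta)$ be a subsequential limit. Put $E_T=\{\hat z_T=z(\theta)\}$. The chain rule and data processing for the KL divergence give
$$\tfrac T2\|\theta'-\theta\|^2_{A(\lambda_T)}\ge\mathbb P_\theta(E_T)\log\frac1{\mathbb P_{\theta'}(E_T)}-\log2 .$$
We have $\mathbb P_\theta(E_T)\to1$, and $E_T$ is an error under $\theta'$. Divide by $T$ and pass to the limit along the subsequence. ∎

**Lemma 4.** *For each $\theta\in\Theta_0$ and $\gamma>1$ there is a finitely supported distribution $p_\theta$ on $\operatorname{Alt}(\theta)$ such that*
$$\mathbb E_{\theta'\sim p_\theta}\tfrac12\|\theta'-\theta\|^2_{A(\lambda)}\le\gamma\tau^*(\theta)\quad\text{for all }\lambda\in\triangle_{\mathcal X}.$$

*Proof.* Let $V$ be the convex hull of the vectors $(\frac12(x^\top(\theta'-\theta))^2)_{x\in\mathcal X}$ over $\theta'\in\operatorname{Alt}(\theta)$. Sion's minimax theorem gives $\inf_{v\in V}\max_\lambda\lambda^\top v=\tau^*(\theta)<\gamma\tau^*(\theta)$. Every $v\in V$ is a finite convex combination. ∎

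## Appendix B: Proof of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

Since $C>4$, we can choose $\gamma>1$ so close to one that, with $q=\sqrt{\gamma/C}$,
$$4\gamma<C\qquad\text{and}\qquad\gamma\le4(1-q)^2 .$$
Define a Markov chain started at $\theta_0$. If $\theta_k\in\mathcal S$, let $\theta_{k+1}=\theta_k$. Otherwise draw $\theta_{k+1}\sim p_{\theta_k}$. Each $\theta_k$ takes finitely many values. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\theta_0,\dots,\theta_k$, and put $t_k=\tau^*(\theta_k)\mathbf 1\{\theta_k\notin\mathcal S\}$.

**The chain converges.** By Lemma 4, for every $\lambda$,
$$\mathbb E_k\tfrac12\|\theta_{k+1}-\theta_k\|^2_{A(\lambda)}\le\gamma t_k.\tag{1}$$
If $\theta_k\notin\mathcal S$, then $r(\theta_k)>0$, and Lemma 3 gives
$$Ct_{k+1}\le r(\theta_{k+1})\le\tfrac12\|\theta_{k+1}-\theta_k\|^2_{A(\lambda(\theta_k))}.$$
If $\theta_k\in\mathcal S$, then $t_{k+1}=0$. In both cases (1) implies
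$$\mathbb E_k\,t_{k+1}\le q^2t_k.\tag{2}$$
Hence $\mathbb E_k\frac12\|\theta_{j+1}-\theta_j\|^2_{A(\lambda)}\le\gamma q^{2(j-k)}t_k$ for $j\ge k$. For uniform $\lambda$ the matrix $A(\lambda)$ is positive definite, so the steps are almost surely absolutely summable. Let $\theta_\infty$ be the limit of the chain. By Minkowski's inequality, for every fixed $\lambda$,
$$\mathbb E_k\tfrac12\|\theta_\infty-\theta_k\|^2_{A(\lambda)}\le\frac{\gamma t_k}{(1-q)^2}\le4t_k.\tag{3}$$

**The chain enters $\mathcal S$ almost surely.** The sets $\{\lambda:\lambda_x<\gamma\bar\lambda_x\text{ for all }x\}$, indexed by $\bar\lambda\in\triangle_{\mathcal X}$, form an open cover of the simplex. Choose a finite subcover.

Suppose that the chain avoids $\mathcal S$ forever with positive probability. Since $\mathcal Z$ and the subcover are finite, there are a fixed arm $z$ and a fixed $\bar\lambda$ for which the following event has positive probability:
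$$E=\{\text{the chain avoids }\mathcal S,\text{ and for infinitely many }n,\ z(\theta_n)=z\text{ and }\lambda(\theta_n)\le\gamma\bar\lambda\}.$$
On $E\cap\{z(\theta_k)\ne z\}$, apply Lemma 3 at these $\theta_n$ with alternative $\theta_k$, and let $n\to\infty$. This gives
$$Ct_k\le r(\theta_k)\le\tfrac\gamma2\|\theta_\infty-\theta_k\|^2_{A(\bar\lambda)} .$$
Multiply by $\mathbf 1_E$, take $\mathbb E_k$, and use (3). We obtain
$$\mathbb P_k(E)\le4\gamma/C<1\quad\text{on the event }\{\theta_k\notin\mathcal S,\ z(\theta_k)\ne z\}.$$
On $E$ the best arm changes at every step, so this bound holds for infinitely many $k$. But Lévy's zero-one law says that $\mathbb P_k(E)\to1$ almost surely on $E$. This is a contradiction.

Therefore $\theta_\infty\in\mathcal S$ almost surely. Inequality (3) with $k=0$ proves the theorem. ∎

### B.2 Proof of Proposition 1

(a) Suppose that an algorithm has $r\ge C\tau^*$ everywhere for some $C>1$. Take $\gamma\in(1,C)$. The derivation of (2) did not use $C>4$. Since $\mathcal S$ is empty, it gives $\mathbb E\,\tau^*(\theta_k)\le(\gamma/C)^k\tau^*(\theta_0)\to0$. This contradicts $\inf\tau^*>0$.

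(b) We may assume that $r>0$ everywhere. Two different arms are uniquely best on open subsets of $\Theta$. A generic segment joining these subsets crosses the hyperplanes $\{(z-z')^\top\theta=0\}$ one at a time. Hence there is a ball $N\subset\Theta$, with center $\theta^\circ$, that a hyperplane through $\theta^\circ$ divides into two open halves with different best arms.

Take $\theta$ in one half, let $\mathcal H$ be the opposite closed half-space, and put
$$\bar\tau(\theta)=\min_{\theta'\in\mathcal H}\max_\lambda\tfrac12\|\theta'-\theta\|^2_{A(\lambda)}.$$
As $\theta\to\theta^\circ$, we have $\bar\tau(\theta)\to0$, and any minimizer tends to $\theta^\circ$. It is therefore eventually a limit of alternatives to $\theta$. Applying Lemma 3 at those alternatives gives $r(\theta)\le\bar\tau(\theta)$.

By Sion's theorem, some $\lambda$ satisfies $\frac12\|\theta'-\theta\|^2_{A(\lambda)}\ge\bar\tau(\theta)$ on all of $\mathcal H$. Mix it with a fixed weight $\delta>0$ of the uniform allocation. Alternatives outside $N$ then have divergence bounded away from zero. So $\tau^*(\theta)\ge(1-\delta)\bar\tau(\theta)$ for $\theta$ close enough to $\theta^\circ$. Let $\delta\to0$. ∎

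## Appendix C: Proof of the Main Theorem

### C.1 Proof of Lemma 1

For every search arm $x$ of parity $\sigma$,
$$\operatorname{dist}(\mu_u(x),\mathcal C_\sigma)=2s_u.\tag{4}$$
This holds at the root. Moving halfway to a nearest point halves the distance, and the center of a level-$(|u|+1)$ interval is at distance $2s_{uh}$. So (4) follows by induction.

(a) A search arm moves by exactly $s_u$, except for at most one letter $h$, for which it moves by at most $2s_u+4s_{uh}=4s_u$. A check arm moves for at most one letter, by $\sqrt G s_u$. A decision arm moves by at most $3s_u/4$.

(b) This follows from (4), since distance to a set is $1$-Lipschitz.

(c) By construction, $c=\mu_a(x)$ is the center of a level-$|a|$ interval. Write $\omega=H_h(i)$ and
$$I=\{c+\omega t:2s_a\le t\le4s_a\},\qquad J=\{c+\omega t:s_a\le t\le4s_a\}.$$
Then $I$ is a level-$(|a|+2)$ interval. Since $g(ah)\neq g(a)$, we have $\mu_{ah}(x)=c+\omega s_a\in J$. For any point of $J$, every nearest point of $\mathcal C_\sigma$ lies in $I$. So each later update is either a midpoint of two points of $J$ or the center of an interval contained in $I$. By induction, $\mu_v(x)\in J$.

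(d) Relative to $\mu_a(x)$, the node $v$ receives the increment $\sqrt G s_a$ and $w$ does not. Further increments of this arm occur only at every second depth, and they sum to at most $\sqrt G s_a(\frac14+\frac1{16}+\cdots)=\sqrt G s_a/3$. All increments are nonnegative. ∎

### C.2 Proof of Lemma 2

If $v$ and $w$ are both alive, the triangle inequality gives, for any subcollection of the blocks taken so far,
$$\Big(\sum_jw_j(\mu_v(x_j)-\mu_w(x_j))^2\Big)^{1/2}\le\kappa(s_v+s_w)<2(s_v+s_w).\tag{5}$$
Suppose that distinct nodes $u,v$ are alive at the end, with $|u|\le|v|$.

**Step 1: the depths are close.** The search blocks have total weight one. Lemma 1(b) and (5) give $2(s_u-s_v)\le\kappa(s_u+s_v)$. Hence $s_v/s_u\ge(2-\kappa)/(2+\kappa)\ge\epsilon$, so $|u|\ge|v|-L$.

**Step 2: early rounds.** Call a round *early* if some node of depth greater than $|v|+L$ is alive at its start, and *late* otherwise. The early rounds form an initial segment, say of length $b_0$. Put $t=\max(b_0-1,0)/B$.

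Let $D_1$ be the restriction of $D$ to the search blocks of the first $tB$ rounds. These blocks have total weight $t$. If $t>0$, some node $w$ with $s_w\le\epsilon s_v/2$ is alive after those rounds. By Lemma 1(b),
$$D_1(\mu_v)\ge2(s_v-s_w)\sqrt t-D_1(\mu_w)\ge2(s_v-s_w)\sqrt t-2s_w\ge2s_v(\sqrt t-\epsilon).$$
In all cases, therefore,
$$D_1(\mu_v)^2\ge4s_v^2(t-2\epsilon).\tag{6}$$

**Step 3: late rounds that miss the branch of $v$.** In a late round, the alive set is finite and nonempty, and $|v|\le\ell\le|v|+L$. By Step 1, both $u$ and $v$ belong to $W$. Since $v$ is not a prefix of $u$, the node $a$ is a proper prefix of $v$. Let $h$ be the letter for which $v$ extends $ah$, and note that $s_a\ge2s_v$. Call the round a *hit* if $h$ is shortlisted, and a *miss* otherwise.

Restrict mean vectors to the arms $(g(a),i)$, $i\in[G]$, and use the inner product $\langle f,f'\rangle=\frac1G\sum_if(i)f'(i)$. The Hadamard rows are then orthonormal. If $\|y-\mu_v\|<(1-\epsilon)s_a$, Lemma 1(c) gives
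$$\langle y-\mu_a,H_h\rangle>\epsilon s_a,\qquad\|y-\mu_a\|<5s_a .$$
By Parseval's identity, fewer than $25/\epsilon^2=m$ letters have a coefficient exceeding $\epsilon s_a$, so the round is a hit. Consequently, every miss adds to $D(\mu_v)^2$ at least
$$\|y-\mu_v\|^2/B\ge(1-\epsilon)^2s_a^2/B\ge4s_v^2(1-2\epsilon)/B.\tag{7}$$

**Step 4: there are few hits.** Consider any late round. Since $a$ is the longest common prefix of $W$, some $w\in W$ does not extend $ah$. Apply Lemma 1(d) and (5) to the initial block on $(g(ah),0)$:
$$\sqrt{\frac\epsilon{2G}}\cdot\frac23\sqrt G\,s_a\le2(s_v+s_w)\le4\cdot2^{2L-\ell}.$$
Since $72\le1/\epsilon$, this gives $s_a\le\sqrt{72/\epsilon}\;2^{2L-\ell}\le2^{3L-\ell}$. Thus $\ell-3L\le|a|\le\ell-1$. Over all late rounds, the pair $(\ell,|a|)$ takes at most $3L(L+1)$ values.

In a hit, let $w$ be any node that extends $a$ but not $ah$. The verification block on $(g(ah),0)$ contributes to the left side of (5) at least
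$$\sqrt{\frac\epsilon{Bm}}\cdot\frac23\sqrt G\,s_a\ge4s_a\ge2(s_v+s_w).$$
Since $v$ remains alive, $w$ is dead after this round. In any later round with the same $\ell$, the set $W$ can only have shrunk, so all its members extend $ah$ and the common prefix is longer. Distinct hits therefore have distinct pairs $(\ell,|a|)$. Their number is at most
$$3L(L+1)\le4L^2-1=\epsilon B-1 .$$

**Step 5: contradiction.** Since $b_0\le tB+1$, there are at least $B(1-t-\epsilon)$ misses. Their blocks are disjoint from those counted in (6). Adding (6) and (7),
$$D(\mu_v)^2\ge4s_v^2\big[(t-2\epsilon)+(1-2\epsilon)(1-t-\epsilon)\big]\ge4(1-5\epsilon)s_v^2>4(1-3\epsilon)^2s_v^2=\kappa^2s_v^2 .$$
So $v$ is dead, a contradiction. ∎

### C.3 Proof of Theorem 2

Take the smallest $L\ge7$ with $60\epsilon\le\eta$. Then $G=O(L^2\epsilon^{-4})$, which gives the stated dimension.

Fix $\theta\in Q_u$. Each $\mu_{uh}$ is an alternative to $\theta$. Averaging over $h$ and using Lemma 1(a),
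$$\tau^*(\theta)\le\tfrac12\max_x\frac1G\sum_h(\mu_{uh}(x)-\theta(x))^2\le\tfrac12\big(\sqrt{1+15/G}+\epsilon\big)^2s_u^2\le\tfrac12(1+2\epsilon)^2s_u^2.\tag{8}$$

By Lemma 2, the recommendation is correct if $u$ is alive at the end. Since the total weight is $1+2\epsilon$, an error implies
$$D(\theta)>\kappa s_u-\sqrt{1+2\epsilon}\,\epsilon s_u\ge(2-8\epsilon)s_u .$$
There are exactly $J=2G+B(G+m)$ blocks. Conditionally on the earlier blocks, $\sqrt{nw_j}\,(y_j-\theta(x_j))$ is standard normal. Hence $nD(\theta)^2\sim\chi^2_J$.

The Chernoff bound $\mathbb P(\chi_J^2>x)\le\epsilon^{-J/2}e^{-(1-\epsilon)x/2}$ now gives
$$\mathbb P_\theta(\hat z_T\ne z(\theta))\le\epsilon^{-J/2}\exp\big(-2(1-\epsilon)(1-4\epsilon)^2ns_u^2\big).$$
This bound is trivially true when $n=0$. Use $n\ge T/(1+2\epsilon)-n_0$, $s_u\le1$ and (8). The right side is at most
$$\epsilon^{-J/2}e^{2n_0}\exp\Big(-4\,\frac{(1-\epsilon)(1-4\epsilon)^2}{(1+2\epsilon)^3}\,T\tau^*(\theta)\Big).$$
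The fraction is at least $1-15\epsilon$. This proves the theorem with $K=\epsilon^{-J/2}e^{2n_0}$. ∎

### C.4 The posterior exponent

Fix $\theta\in Q_u$. By the chi-square bound and Borel–Cantelli, $D(\theta)\to0$ almost surely as $T\to\infty$. So eventually $u$ is alive and, by Lemma 2, all other nodes are dead.

Let $\theta'\in Q_v$ with $v\ne u$. If $|v|\le|u|+1$, then $D(\theta')\ge(2-8\epsilon)s_v\ge(1-4\epsilon)s_u$. If $|v|\ge|u|+2$, Lemma 1(b) gives $D(\theta')\ge(\frac32-2\epsilon)s_u-D(\theta)$, which eventually exceeds $s_u$.

The posterior density on $\Theta$ is proportional to $\exp(-nD(\cdot)^2/2)$. Its normalizing constant is at least $e^{-o(T)}$, because every neighborhood of $\theta$ meets $Q_u$ in positive volume. By (8), the posterior exponent is at least
$$\frac{(1-4\epsilon)^2}{(1+2\epsilon)^3}\,\tau^*(\theta)\ge(1-\eta)\tau^*(\theta).\qquad∎$$

## Appendix D: Proof of Theorem 3

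Fix $\theta=s(\nu_{k,h}+\xi)$ with $s>0$. All constants in $O(\cdot)$ are absolute, and $M$ is large.

**The benchmark.** Let $h'$ agree with $h$ except that $h'_{k+1}$ is uniform on $[G]$. Compare $\nu_{k,h}$ with $\rho\nu_{k+1,h'}$ coordinate by coordinate.

- In group $k+1$, a coordinate changes by $2\rho$ with probability $1/G$ and otherwise does not change.
- In group $k+2$, the change is $1-\rho^2\le1/M$.
- In every other group, the change is at most $1-\rho+8/P=1/M$.
- On the clock arms, the change is at most $1-\rho+2\pi/P\le1/M$.

So every coordinate changes by at most $2\rho/M$ in root mean square. The points $s\rho\nu_{k+1,h'}$ are alternatives to $\theta$, and averaging over them gives
$$\tau^*(\theta)\le\frac{s^2}2\Big(\frac{2\rho}M+\zeta\Big)^2=\frac{2s^2}G\Big(1-\frac1M+O(M^{-2})\Big).\tag{9}$$

**The clock.** Let $E=\{\|\hat c-sz_k\|_2\le\alpha s\}$. Since $\sqrt2\zeta\le\alpha/2$, the event $E$ fails only if $\hat c$ is more than $\alpha s/2$ from its mean. The $\chi_2^2$ tail gives $\mathbb P(E^c)\le e^{-2s^2T/G}$. From now on, condition on the clock samples and assume $E$.

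The angle between $\hat c$ and $z_k$ is at most $\pi\alpha/2$, so $\hat k$ is within $\lfloor\alpha P/2\rfloor$ steps of $k$. The starting group therefore has age at most $\alpha P$. The algorithm must pass at most $\alpha P+1=0.16M+1$ groups to reach group $k+1$. Put $\bar s=(1-\zeta)s$. Each of those groups has one *positive* arm, with mean at least $\bar s$, and all its other arms have mean at most $-\bar s$.

An error now requires either that the algorithm leaves group $k+1$ or that it fails to reach it.

**Leaving group $k+1$.** Its means are at most $-(\rho-\zeta)s$. By the exponential martingale bound, a visit exits at the top with probability at most $e^{-2(\rho-\zeta)sU}\le e^{-2s^2T/G}$. There are at most $T$ visits, so this event has exponent at least $2s^2/G$.

**Failing to reach group $k+1$.** Set
$$\beta=\frac{2\bar s}{G+1},\qquad\psi=\frac{2\bar s^2G}{(G+1)^2}.$$
Both $t=\beta$ and $t=G\beta$ solve $t\bar s-t^2/2=\psi$. So a Gaussian random walk $S_n$ with unit variance steps and drift at least $\bar s$ satisfies, for all real $y$,
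$$\mathbb P(S_n\le y)\le e^{\beta y-\psi n},\qquad\mathbb P(S_n\le-b)\le e^{-G\beta b-\psi n}.$$
Fix $\psi'\in(0,\psi)$, and let $N$ be the length of a visit. Summing these bounds over $n$ gives a constant $K_1$, independent of $T$, such that:

- for a negative arm, $\mathbb E e^{\psi'N}\le K_1e^{\beta b}$, by the first bound applied to $-S_n$;
- for the positive arm, $\mathbb E e^{\psi'N}\le K_1e^{\beta U}$, by the first bound;
- for the positive arm, $\mathbb E[e^{\psi'N}\mathbf 1\{\text{bottom exit}\}]\le K_1e^{-G\beta b}$, by the second bound.

Let $\Lambda$ be the time spent in one group. We bound it by ignoring top exits of negative arms and completing the last sweep through the group. The visits are independent. A sweep in which the positive arm exits at the bottom contributes to $\mathbb Ee^{\psi'\Lambda}$ a factor at most
$$K_1^Ge^{(G-1)\beta b-G\beta b}=K_1^Ge^{-\beta b},$$
which is at most $1/2$ for large $T$. The last sweep contributes at most $K_1^Ge^{(G-1)\beta b+\beta U}$. Summing over the number of sweeps,
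$$\mathbb Ee^{\psi'\Lambda}\le e^{\beta U+o(T)}\le e^{5s^2T/G^2+o(T)}.$$

After the clock samples, $T(1-32/(\alpha^2G))-O(1)$ pulls remain. Apply Markov's inequality to the total time spent in the at most $0.16M+1$ groups, and then let $\psi'\uparrow\psi$. The probability of failing to reach group $k+1$ has exponent at least
$$\psi\Big(1-\frac{32}{\alpha^2G}\Big)-(0.16M+1)\frac{5s^2}{G^2}=\frac{2s^2}G\Big(1-\frac{0.4}M-O(M^{-2})\Big).$$

The other two failure events have exponent at least $2s^2/G$, so this expression is a lower bound on $r(\theta)$. Dividing by (9), for all sufficiently large $M$ and every $\theta\in\Theta_0$,
$$\frac{r(\theta)}{\tau^*(\theta)}\ge1+\frac{0.6}M-O(M^{-2})\ge1+\frac1{2M}.\qquad∎$$
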